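# Evolving the Distortion: Asymptotically Tight Guarantees for Every Pareto Front of Monotone Approximately Submodular Objectives and Modular Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evolutionary algorithms (EAs) match greedy algorithms on several classes of submodular problems. For a monotone approximately submodular function minus a modular cost, the known result relies on a hand-designed distortion of the objective. This paper asks what the best possible guarantee is, and whether an EA can find the distortion itself. We consider any number of monotone approximately submodular objectives, each with its own value oracle, together with non-negative modular costs and a size constraint. We define an explicit transform of the Pareto front, the *Poisson front*, and give an estimation-of-distribution algorithm whose genes carry one distortion factor per objective. For the sum of the objectives minus a cost, it attains the best value on the Poisson front in expectation, up to a factor $1-\epsilon$ on the objectives. It runs in polynomial time and does not need the submodularity ratios. The result extends to every monotone concave Lipschitz utility, with an additive error that vanishes when items are small. Conversely, for every fixed finite front, scaled to large solution sizes, there are instances on which passing the Poisson front takes exponentially many evaluations. We also prove that greedy algorithms with unfavourable tie-breaking can miss the Poisson front under every distortion schedule.

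## 1 Introduction

Evolutionary algorithms (EAs) (Bäck, 1996) are meant to work with little knowledge of the problem at hand. A theory of EAs should therefore cover whole problem classes, and submodular optimization has become a main testing ground for such a theory.

For maximizing a monotone submodular function with a size constraint, the greedy algorithm achieves the ratio $1-1/e$ (Nemhauser et al., 1978), which is optimal (Nemhauser and Wolsey, 1978). Friedrich and Neumann (2015) proved the same ratio for the GSEMO, a simple multi-objective EA. For functions with submodularity ratio $\gamma$, both algorithms achieve $1-e^{-\gamma}$ (Das and Kempe, 2011; Qian et al., 2019).

Subtracting a modular cost $c$ from such a function $g$ changes the picture. For $\gamma=1$, Sviridenko et al. (2017) obtained $(1-1/e)g(O)-c(O)$ against any feasible set $O$. Feldman (2021) obtained this bound by *distorting* the objective, i.e., by giving $g$ a weight that grows during the run. His method gives $(1-e^{-\beta})g(O)-\beta c(O)$ for $\beta\in[0,1]$, which is tight (Bodek and Feldman, 2022). For general $\gamma$, the distorted greedy algorithm of Harshaw et al. (2019) achieves
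$$(1-e^{-\gamma})\,g(O)-c(O).\tag{1}$$
Qian (2021) proved that the GSEMO can fail on $g-c$, but achieves Eq. (1) when it is given a distortion depending on $\gamma$. He noted that the optimality of Eq. (1) was not known.

These guarantees compare the output with one set $O$. So do the multi-objective guarantees of Chekuri et al. (2010) and Udwani (2018), and the approximate Pareto frontiers of Vombatkere and Terzi (2026). Finer guarantees are known for a single submodular objective. Feige et al. (2013) parametrized profit maximization by a signature of the solution. Closest to our work, Rubinstein and Zhao (2022) used the optimal values at several budgets to show that, without costs, the greedy algorithm is optimal for every distribution of budgets. Table 1 summarizes the results most relevant here.

**Table 1.** Guarantees under a size constraint for $m$ monotone objectives, omitting $\epsilon$ terms.

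| Objectives | Costs | Guarantee | Source |
|---|---|---|---|
| One, submodular | No | Optimal for every budget distribution | Rubinstein and Zhao (2022) |
| One, submodular | Yes | $(1-e^{-\beta})g(O)-\beta c(O)$ | Feldman (2021) |
| One, ratio $\gamma$ | Yes | $(1-e^{-\gamma})g(O)-c(O)$ | Harshaw et al. (2019); Qian (2021) |
| Few, submodular | No | $(1-1/e)g_i(O)$ for all $i$ | Chekuri et al. (2010); Udwani (2018) |
| Any number, unknown ratios $\gamma_i$ | Yes | Poisson front, with an additive error for non-linear utilities | This work |

This raises a general question. *Given the Pareto front of an instance, which objective vectors can an efficient algorithm be sure to reach, and can one EA reach them without being told how to distort?* We answer it for monotone approximately submodular objectives $g_1,\dots,g_m$ with separate value oracles, modular costs, and a size constraint $k$.

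Give each set $O$ a weight $\nu(O)\ge0$, and charge $\nu(O)$ times its size and cost. For objective $i$, draw each $O$ independently with probability $1-e^{-\gamma_i\nu(O)}$, and let $P_i(\nu)$ be the expected value of the *best* set drawn. The resulting vectors form the *Poisson front*. We prove the following results.

- An EA achieves $(1-\epsilon)\sum_iP_i(\nu)-c(\nu)$ for $\sum_i g_i-c$ in expectation, against all weightings of size at most $k$. Its running time is polynomial and independent of the unknown $\gamma_i$ (Theorem 1).
- The same EA handles every monotone concave Lipschitz utility, with an additive error that vanishes when marginal gains and item costs are $O(1/k)$ (Theorem 2).
- For every fixed front, scaled to large sizes, no algorithm with subexponentially many evaluations can guarantee more (Theorem 3). In particular, neither coefficient in Eq. (1) can be improved.
- A greedy algorithm with unfavourable tie-breaking can miss the Poisson front, even if it distorts each objective separately (Theorem 4).
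- For submodular objectives, the first result extends to matroid constraints (Theorem 5).

For a concrete consequence, let the $g_i$ be submodular, let there be no costs, and let $O,O'$ both be optimal for $\sum_i g_i$. Up to the factor $1-\epsilon$, our guarantee is then at least
$$(1-1/e)\,\mathrm{OPT}+\tfrac12\,(1-e^{-1/2})^2\sum\nolimits_i|g_i(O)-g_i(O')|.\tag{2}$$
Thus diversity among optimal solutions makes the problem easier. The coefficient of the second term is optimal.

The main obstacle is that the objectives disagree about order. A greedy step analyzed against $O$ moves the value of $g_i$ towards $g_i(O)$. This analysis yields $P_i(\nu)$ if the sets are used in increasing order of $g_i$, but a growing chain of solutions offers only one order for all objectives. We let every selected item carry a separate position, and hence a separate distortion factor, for each objective, and we let selection adapt these factors.

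Several ingredients come from earlier work. Streeter and Golovin (2008) replaced greedy steps by no-regret learners, and our use of regret follows the pattern of smoothness arguments (Roughgarden, 2015). Chastain et al. (2014) interpreted multiplicative weights as selection. Poisson sampling appears in Vondrák (2007), and Buchbinder et al. (2025) derived cutting planes from it. For coverage and sum-max functions, independent sampling gives concave relaxations directly (Dughmi et al., 2011; Pasteris et al., 2023). Our hard instances use hidden sets, as in Nemhauser and Wolsey (1978) and Harshaw et al. (2019). To our knowledge, the Poisson front, its optimality, and the evolved per-objective orders are new.

Section 2 defines the problem class and the Poisson front. Section 3 presents the algorithm, Section 4 gives the analysis, and Section 5 concludes.

## 2 Maximizing Monotone Approximately Submodular Objectives with Modular Costs and a Size Constraint

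Let $V$ be a ground set of $n$ items. All set functions vanish on $\emptyset$. We write $f(v\mid A)=f(A\cup\{v\})-f(A)$. A function is *monotone* if these marginal gains are non-negative. A function $c$ is *modular* if $c(X)=\sum_{v\in X}c(v)$.

**Definition 1 (Submodularity Ratio; Das and Kempe, 2011; Bian et al., 2017).** A monotone function $f$ has submodularity ratio at least $\gamma\in(0,1]$ if $\sum_{v\in B\setminus A}f(v\mid A)\ge\gamma\,(f(B)-f(A))$ for all $A\subseteq B\subseteq V$.

Ratio 1 is equivalent to submodularity. Taking $B=A\cup O$ and using monotonicity gives
$$\sum\nolimits_{v\in O}f(v\mid A)\ge\gamma\,(f(O)-f(A))\qquad\text{for all }A,O\subseteq V.\tag{3}$$

**Definition 2 (The Problem Class).** We are given monotone functions $\mathbf g=(g_1,\dots,g_m)$ with submodularity ratios at least $\gamma_1,\dots,\gamma_m$, non-negative modular costs $\mathbf c=(c_1,\dots,c_d)$, an integer budget $k\ge1$, and a non-decreasing concave utility $U:\mathbb R^{m+d}\to\mathbb R$. With $F(X)=(\mathbf g(X),-\mathbf c(X))$, the goal is to maximize $U(F(X))$ subject to $|X|\le k$.

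The problem of Harshaw et al. (2019) and Qian (2021) is the case $m=d=1$, with $U$ the sum of the coordinates. An *evaluation* is one query to one $g_i$. The costs are given explicitly, and $U$ comes with an oracle for values and supergradients. Arithmetic is over the reals.

**Definition 3 (Poisson Front).** A *mixture* $\nu$ gives each non-empty $O\subseteq V$ a weight $\nu(O)\ge0$. The weights need not sum to 1. Its size is $|\nu|=\sum_O\nu(O)|O|$, its cost is $\mathbf c(\nu)=\sum_O\nu(O)\mathbf c(O)$, and its $i$-th value is
$$P_i(\nu)=\int_0^\infty\Big(1-\exp\Big(-\gamma_i\sum\nolimits_{O:\,g_i(O)>\tau}\nu(O)\Big)\Big)\,d\tau.\tag{4}$$
The *Poisson front* consists of the non-dominated vectors $(\mathbf P(\nu),-\mathbf c(\nu))$ with $|\nu|\le k$.

The Poisson front depends on a set $O$ only through its *signature* $(\mathbf g(O),\mathbf c(O),|O|)$. Moving weight to a set with a dominating signature never hurts. The Poisson front is therefore determined by $k$, the $\gamma_i$, and the Pareto front of values, costs and size.

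**Example 1.** Weight $\beta$ on a single set $O$ gives $P_i=(1-e^{-\gamma_i\beta})g_i(O)$ at cost $\beta\,\mathbf c(O)$. This covers Eq. (1) and Feldman's trade-off, and lets each objective keep its own ratio.

**Example 2.** Weight $1/2$ on each of two feasible sets $O,O'$ gives
$$P_i=(1-e^{-\gamma_i})\,\frac{g_i(O)+g_i(O')}2+\frac{(1-e^{-\gamma_i/2})^2}{2}\,|g_i(O)-g_i(O')|,$$
which yields Eq. (2).

**Example 3.** Mixtures can improve on single sets by an unbounded factor. Let every item $v$ have cost 1 and its own objective $|X\cap\{v\}|$. Add one shared objective $a\min\{1,|X|\}$ with $a>0$ small, and let $g$ be the sum of all objectives. For $|O|=q\ge1$ and any $\beta\geq 0$,
$$(1-e^{-\beta})g(O)-\beta c(O)\le a-q\ln(1+a/q)\le a^2/2.$$
In contrast, weight $1/n$ on each singleton gives $\sum_iP_i(\nu)-c(\nu)\ge(1-1/e)a-1/(2n)$.

## 3 An Evolutionary Algorithm with Self-adaptive Distortion

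Our algorithm is an estimation-of-distribution algorithm, which we call the *self-distorting EDA* (SD-EDA). It maintains a distribution over genes.

Fix an integer $L\ge2$ and a cap $M\in(0,\infty]$. Let $\bot$ be a dummy item with zero gain and zero cost, which is omitted from all sets. A *gene* is a pair
$$(v,\boldsymbol\ell)\in\Gamma=(V\cup\{\bot\})\times\{0,\dots,L-1\}^m.$$
We call $\ell_i$ its *level* for objective $i$. An *individual* is a list of genes $(v_r,\boldsymbol\ell_r)$, and it represents the set $X$ of their items.

Objective $i$ reads an individual in increasing order of the $i$-th levels, breaking ties by position. A gene placed at position $r$ with level $\ell$ is therefore read after the items
$$A_{r,i,\ell}=\{v_{r'}:\ r'\ne r,\ (\ell_{r',i},r')\text{ lexicographically precedes }(\ell,r)\}.$$
Its *credit* is its capped marginal gain, distorted by the factor $\ell/L$:
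$$\phi_{r,i}(v,\ell)=\frac{\ell}{L}\,\min\{M,\ g_i(v\mid A_{r,i,\ell})\}.$$
A gene can thus come early and keep a small share of its gain, or come late and keep a large share. For weights $\mathbf w\in\mathbb R_{\ge0}^{m+d}$, its *fitness* at position $r$ is
$$u_r(v,\boldsymbol\ell)=\sum_{i=1}^m w_i\,\phi_{r,i}(v,\ell_i)-\sum_{j=1}^d w_{m+j}\,c_j(v).\tag{5}$$
The functions $\phi_{r,i}$ and $u_r$ do not depend on the gene currently at position $r$.

**Algorithm 1: SD-EDA**

**Input:** an instance of Definition 2, and parameters $L,M,T,\eta$.

**Process:**

1. Let $\pi^1$ be uniform on $\Gamma$.
2. For $t=1,\dots,T$:
   1. Draw $k$ genes independently from $\pi^t$, and let $X^t$ be their set of items.
   2. Let $\mathbf w^t\ge0$ be a supergradient of $U$ at $F(X^t)$.
   3. Draw a second individual in the same way, and a uniform position $r\in\{1,\dots,k\}$.
   4. Let $u^t$ be the fitness in Eq. (5) for this second individual, position $r$ and weights $\mathbf w^t$.
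   5. Set $\pi^{t+1}(z)\propto\pi^t(z)\exp(\eta\,u^t(z))$ for all $z\in\Gamma$.
3. Return the set $X^t$ with the largest utility.

Although $\Gamma$ is exponentially large, Eq. (5) is additive over objectives. Hence $\pi^t(v,\boldsymbol\ell)$ is always proportional to a product $W_0(v)\prod_iW_i(v,\ell_i)$, and only these factors are stored. To sample a gene, draw $v$ with probability proportional to $W_0(v)\prod_i\sum_\ell W_i(v,\ell)$, and then draw the levels independently. One generation takes polynomial time and $O(nmL)$ evaluations, all on feasible sets.

## 4 Theoretical Analysis

We first state the two guarantees of the SD-EDA. Neither requires knowledge of the $\gamma_i$.

**Theorem 1.** Let $d=1$, $g=\sum_ig_i$ and $\epsilon\in(0,1)$. With the preprocessing and parameters given in the proof, the SD-EDA runs in time polynomial in $n,m,k$ and $1/\epsilon$. It returns a set $X$ with $|X|\le k$ and
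$$\mathbb E[g(X)-c(X)]\ \ge\ \max_{|\nu|\le k}\Big\{(1-\epsilon)\sum\nolimits_iP_i(\nu)-c(\nu)\Big\}.$$

**Theorem 2.** Let $U$ be non-decreasing, concave and 1-Lipschitz in the maximum norm. Let $\Delta>0$ be a known upper bound on all item costs and on all $g_i(v\mid A)$ with $|A|<k$. For $\epsilon\in(0,1)$, the SD-EDA with $L=O(\epsilon^{-1}\log(2/\epsilon))$ and $T=O(k(\log n+m\log L))$ returns a set $X$ with $|X|\le k$ and
$$\mathbb E\,U(F(X))\ \ge\ \max_{|\nu|\le k}U\big((1-\epsilon)\mathbf P(\nu),-\mathbf c(\nu)\big)-2\Delta\sqrt{k\ln(2(m+d))}.$$

Choosing $U(\mathbf y)=\min_l(y_l-p_l)$ shows that, for small items, a single set approaches any given point $\mathbf p$ of the Poisson front in all coordinates at once. Some additive error is unavoidable. If $k=1$ and two items each serve their own objective, every feasible set leaves one objective at 0, while a mixture makes both positive.

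The proofs compare two quantities. Lemma 1 bounds from above the credit earned by the genes of an individual. Lemma 2 bounds from below the credit that genes built from a mixture would earn in their place. The same correction term appears in both bounds and cancels.

For an individual with item set $X$, let $X_{i,\ell}$ be the set of items of its genes whose $i$-th level is at most $\ell$. Define
$$D_i=\frac1L\sum_{\ell=0}^{L-1}g_i(X_{i,\ell}),\qquad \delta_L=\frac{1+\ln L}{L}.$$

**Lemma 1.** For every individual and every $i$, we have $\sum_r\phi_{r,i}(v_r,\ell_{r,i})\le g_i(X)-D_i$.

*Proof.* Read the genes in the order of objective $i$. The items read before gene $r$ are exactly $A_{r,i,\ell_{r,i}}$. Thus the marginal gains of the genes of level $\ell$ sum to $g_i(X_{i,\ell})-g_i(X_{i,\ell-1})$, where $X_{i,-1}=\emptyset$. Dropping the cap and summing by parts, the total credit is at most
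$$\sum_{\ell=0}^{L-1}\frac\ell L\big(g_i(X_{i,\ell})-g_i(X_{i,\ell-1})\big)=g_i(X_{i,L-1})-\frac1L\sum_{\ell=0}^{L-1}g_i(X_{i,\ell}).$$
Since $X_{i,L-1}=X$, the lemma follows. □

**Lemma 2.** For every mixture $\nu$ there is a non-negative measure $\mu$ on the non-dummy genes with the following properties.

(a) The genes with item $v$ have total mass $y_v(\nu)=\sum_{O\ni v}\nu(O)$.

(b) Fix any $i$. Suppose that numbers $\psi(v,\ell)$ and $G_\ell\ge0$ satisfy
$$\sum\nolimits_{v\in O}\psi(v,\ell)\ge\gamma_i\,(g_i(O)-G_\ell)\tag{6}$$
for every level $\ell$ and every $O$ with $\nu(O)>0$. Then
$$\sum_{v,\boldsymbol\ell}\mu(v,\boldsymbol\ell)\,\frac{\ell_i}L\,\psi(v,\ell_i)\ \ge\ (1-\delta_L)P_i(\nu)-\frac1L\sum_{\ell=0}^{L-1}G_\ell.$$

*Proof.* For each $i$, sort the support of $\nu$ by non-increasing $g_i$. In this order, assign to the sets consecutive intervals $S_i(O)$ of lengths $\nu(O)$, starting at 0. Let $a_i(s)=g_i(O)$ for $s\in S_i(O)$, and let $a_i(s)=0$ after the last interval. For $\tau\ge0$, the set $\{s:a_i(s)>\tau\}$ is an initial interval of length $\sum_{O:g_i(O)>\tau}\nu(O)$. Exchanging the integrals in Eq. (4) gives
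$$P_i(\nu)=\int_0^\infty\gamma_ie^{-\gamma_is}a_i(s)\,ds.\tag{7}$$

Define $\lambda_i(s)=\lceil Le^{-\gamma_is}\rceil-1\in\{0,\dots,L-1\}$. For each $O$ in the support and each $v\in O$, place mass $\nu(O)$ on the genes with item $v$. Distribute their levels as $(\lambda_1(s_1),\dots,\lambda_m(s_m))$, where the $s_i$ are independent and uniform on $S_i(O)$. This defines $\mu$ and proves (a).

For (b), use Eq. (6), $G_\ell\ge0$ and $\lambda_i(s)/L\le e^{-\gamma_is}$. The left-hand side equals
$$\sum_O\int_{S_i(O)}\frac{\lambda_i(s)}L\sum_{v\in O}\psi(v,\lambda_i(s))\,ds\ \ge\ \int_0^\infty\gamma_i\frac{\lambda_i(s)}La_i(s)\,ds-\int_0^\infty\gamma_ie^{-\gamma_is}G_{\lambda_i(s)}\,ds.$$
Substitute $\theta=e^{-\gamma_is}$. The last integral becomes $\int_0^1G_{\lceil L\theta\rceil-1}\,d\theta=\frac1L\sum_\ell G_\ell$. Since $\lambda_i(s)/L\ge\max\{0,\theta-1/L\}$, the first integral on the right is at least
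$$\int_0^1\max\Big\{0,\,1-\frac1{L\theta}\Big\}\;a_i\Big(\frac{\ln(1/\theta)}{\gamma_i}\Big)\,d\theta.$$
Both factors are non-decreasing in $\theta$. By Chebyshev's integral inequality, the integral is at least the product of their integrals. These are $1-\delta_L$ and, by Eq. (7), $P_i(\nu)$. □

The measure $\mu$ does not depend on the individual, so it is a fixed target for selection. We use the standard regret bound for exponential weights (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). If each $u^t$ takes values in an interval of length $R$, and $\eta=R^{-1}\sqrt{8\ln|\Gamma|/T}$, then every distribution $\pi^*$ on $\Gamma$ satisfies
$$\sum_{t=1}^T\langle\pi^*-\pi^t,u^t\rangle\le R\sqrt{T\ln|\Gamma|/2}.\tag{8}$$
This holds for every sequence $u^1,\dots,u^T$. We always use this value of $\eta$.

**Lemma 3.** Let $|\nu|\le k$, and suppose that $\gamma_ig_i(O)\le M$ for all $i$ and all $O$ in the support of $\nu$. Let $\mathbf p=((1-\delta_L)\mathbf P(\nu),-\mathbf c(\nu))$ and $\bar F^t=\mathbb E[F(X^t)\mid\pi^t]$. If each $u^t$ takes values in an interval of length $R$, then
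$$\frac1T\sum_{t=1}^T\mathbb E\langle\mathbf w^t,\mathbf p-\bar F^t\rangle\le kR\sqrt{\frac{\ln|\Gamma|}{2T}}.$$

*Proof.* The measure $\mu$ of Lemma 2 has total mass $|\nu|\le k$. Let $\pi^*$ be $\mu/k$, with the remaining probability placed on a dummy gene.

Fix $t$, and condition on everything before the second individual is drawn. Below, $u_r$, $X_{i,\ell}$ and $D_i$ refer to this individual. Its $r$-th gene has distribution $\pi^t$ and is independent of $u_r$. By Lemma 1 and $\sum_rc_j(v_r)\ge c_j(X)$,
$$k\,\mathbb E\langle\pi^t,u^t\rangle=\mathbb E\sum_{r=1}^ku_r(v_r,\boldsymbol\ell_r)\le\langle\mathbf w^t,\bar F^t\rangle-\sum_{i=1}^mw^t_i\,\mathbb ED_i.\tag{9}$$

Now fix the individual, a position $r$ and an objective $i$. Put $\psi(v,\ell)=\min\{M,g_i(v\mid A_{r,i,\ell})\}$ and $G_\ell=g_i(X_{i,\ell})$. For $O$ in the support of $\nu$,
$$\sum_{v\in O}\psi(v,\ell)\ge\min\big\{M,\ \gamma_i(g_i(O)-g_i(A_{r,i,\ell}))\big\}\ge\gamma_i\,(g_i(O)-G_\ell).$$
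The first inequality holds by Eq. (3). The second holds because $\gamma_ig_i(O)\le M$ and $A_{r,i,\ell}\subseteq X_{i,\ell}$. So Lemma 2(b) applies. By Lemma 2(a), the total cost of $\mu$ is $\mathbf c(\nu)$. Hence, for every $r$,
$$k\,\langle\pi^*,u_r\rangle\ge\langle\mathbf w^t,\mathbf p\rangle-\sum_{i=1}^mw_i^tD_i.\tag{10}$$

Taking the expectation of Eq. (10) and subtracting Eq. (9) gives
$$k\,\mathbb E\langle\pi^*-\pi^t,u^t\rangle\ge\langle\mathbf w^t,\mathbf p-\bar F^t\rangle.$$
Remove the conditioning, sum over $t$, and apply Eq. (8). □

**Proof of Theorem 1.** Let $\delta=\epsilon/2$. Let $\sigma\ge0$ be the largest value of $g-c$ on sets of size at most 1, and let $C=n\sigma/\delta$. By Eq. (3) with $A=\emptyset$, every set $O$ satisfies
$$\sum\nolimits_i\gamma_ig_i(O)\le\sum\nolimits_{v\in O}g(\{v\})\le c(O)+n\sigma.\tag{11}$$

Write $H(\nu)=(1-\delta)\sum_iP_i(\nu)-c(\nu)$. Since $1-e^{-x}$ is 1-Lipschitz for $x\ge0$, removing $O$ from a mixture lowers $P_i$ by at most $\nu(O)\gamma_ig_i(O)$. If $c(O)\ge C$, then $(1-\delta)(c(O)+n\sigma)\le c(O)$, so by Eq. (11) the removal does not decrease $H$.

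If $\sigma=0$, all sets can be removed. Then $H(\nu)\le0$ for every $\nu$, and we return $\emptyset$.

Otherwise, delete all items of cost greater than $C$. Run the SD-EDA with $U$ the sum of the coordinates, so that $\mathbf w^t=\mathbf 1$. Use the least $L$ with $\delta_L\le\delta$, and
$$M=2C,\qquad R=(2m+1)C,\qquad T=\big\lceil\big((2m+1)kn/\delta^2\big)^2\ln|\Gamma|\big\rceil.$$
All fitness values lie in $[-C,mM]$, an interval of length $R$. The running time is polynomial because $\ln|\Gamma|\le\ln(n+1)+m\ln L$. Return the better of the output and the best singleton, and let $W\ge\sigma$ be the expected value of $g-c$ on the result.

Let $|\nu|\le k$, and obtain $\nu'$ by removing all sets of cost at least $C$. The remaining sets contain no deleted item, and they satisfy $\gamma_ig_i(O)\le M$ by Eq. (11). Lemma 3 applied to $\nu'$ gives
$$W\ge H(\nu')-\delta\sigma\ge H(\nu)-\delta W.$$
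Therefore $W\ge H(\nu)/(1+\delta)\ge(1-\epsilon)\sum_iP_i(\nu)-c(\nu)$. □

**Proof of Theorem 2.** Use the least $L$ with $\delta_L\le\epsilon$, together with $M=\infty$ and $T=\lceil k\ln|\Gamma|\rceil$. The assumptions on $U$ give $\|\mathbf w^t\|_1\le1$, so we may take $R=\Delta$. Fix $\nu$ with $|\nu|\le k$, and let $\mathbf p$ be as in Lemma 3. By concavity,
$$U(\mathbf p)\le U(F(X^t))+\langle\mathbf w^t,\mathbf p-\bar F^t\rangle+\|F(X^t)-\bar F^t\|_\infty.\tag{12}$$
By Lemma 3, the middle term has expectation at most $\Delta\sqrt{k/2}$ on average over $t$.

Given $\pi^t$, each coordinate of $F(X^t)$ is a function of $k$ independent genes, and changing one gene changes it by at most $\Delta$. By the bounded differences inequality, it is sub-Gaussian with variance factor $k\Delta^2/4$. The maximal inequality for $2(m+d)$ such variables (Boucheron et al., 2013, Sections 2.5 and 6.1) bounds the expectation of the last term by $\Delta\sqrt{k\ln(2(m+d))/2}$.

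The two errors sum to at most $2\Delta\sqrt{k\ln(2(m+d))}$. Average Eq. (12) over $t$, and use that the best $X^t$ is returned and that $U$ is non-decreasing. □

The analysis also explains the known distortion. For weight 1 on one set, Lemma 2 uses the factors $e^{-\gamma s}$ with $s$ uniform on $[0,1]$. This is the continuous form of the schedule $(1-\gamma/k)^{k-r}$ used by Harshaw et al. (2019) and Qian (2021). That schedule corresponds to one distribution $\pi^*$, while the SD-EDA competes with all of them.

### 4.1 No Efficient Algorithm Passes the Poisson Front

Fix $\gamma_1,\dots,\gamma_m\in(0,1]$ and a finite list of signatures $(\mathbf a_j,\mathbf b_j,k_j)$ for $j=1,\dots,J$. Here $\mathbf a_j\in\mathbb R^m_{\ge0}$, $\mathbf b_j\in\mathbb R^d_{\ge0}$, and $k_j$ is a positive integer. Let $B>0$ bound all entries of the $\mathbf a_j$ and $\mathbf b_j$. For $\nu\in\mathbb R^J_{\ge0}$, define $|\nu|$, $\mathbf c(\nu)$ and $P_i(\nu)$ from these signatures as in Definition 3.

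**Theorem 3.** For every such list and every $\epsilon>0$ there is $\zeta>0$ such that, for all sufficiently large integers $K$, there is a random instance with $n=\Theta(K)$ items and the following properties.

(i) Each $g_i$ is monotone with submodularity ratio at least $\gamma_i$. All marginal gains and item costs are at most $2B/K$. For each $j$, some set $O_j$ has signature $(\mathbf a_j,\mathbf b_j,Kk_j)$.

(ii) Let a randomized algorithm make at most $2^{\zeta n}$ evaluations, on arbitrary sets. With probability at least $1-2^{-\zeta n}$, its output $X$ admits $\nu\in\mathbb R^J_{\ge0}$ such that
$$|X|=K|\nu|,\qquad\mathbf c(X)=\mathbf c(\nu),\qquad g_i(X)\le P_i(\nu)+\epsilon\ \text{ for all }i.$$

(iii) Suppose that the list consists of the signatures of all non-empty sets of an instance $\mathcal I$. Then, for every set $X$, the vector $(\mathbf g(X)-\epsilon\mathbf 1,\mathbf c(X),|X|/K)$ is weakly dominated by the mean signature of a random set of $\mathcal I$.

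By (i) and (iii), every instance has a hard counterpart with the same convexified Pareto front, up to $\epsilon$ and the scaling of sizes.

*Proof.* Choose $\xi\in(0,1/2)$ with $JB\xi\le\epsilon$. Let $\gamma_{\min}=\min_i\gamma_i$ and $N=\lceil4e\ln(1/\xi)/(\xi\gamma_{\min})\rceil$. Assume $K\ge1/\xi$, and put $K_j=Kk_j$ and $h_j=\lfloor\xi K_j/2\rfloor$.

*Construction.* The ground set is a disjoint union of classes $V_j$ with $|V_j|=NK_j$. Every item of $V_j$ costs $\mathbf b_j/K_j$. The hidden set $O_j$ is a uniformly random subset of $V_j$ of size $K_j$. For $Y\subseteq V_j$, let $x(Y)=\max\{0,|Y\cap O_j|-h_j\}$. With $\rho=\rho_{ij}=e^{-\gamma_i/K_j}$, define
$$q_{ij}(Y)=\rho^{\,|Y|-x(Y)}\Big(1-\frac{1-\rho}{\gamma_i}\,x(Y)\Big),\qquad\bar q_{ij}(Y)=\frac{\max\{0,\,q_{ij}(Y)-\xi\}}{1-\xi},$$
$$g_i(X)=\int_0^\infty\Big(1-\prod_{j:\,a_{j,i}>\tau}\bar q_{ij}(X\cap V_j)\Big)\,d\tau.\tag{13}$$

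We have $\frac1{K_j}(1-\frac1{2K_j})\le\frac{1-\rho}{\gamma_i}\le\frac1{K_j}$. Together with Bernoulli's inequality, this gives
$$0\le q_{ij}(Y)\le\rho^{|Y|},\qquad q_{ij}(O_j)\le1-\Big(1-\frac1{2K_j}\Big)\Big(1-\frac\xi2\Big)\le\xi.\tag{14}$$
Moreover, $q_{ij}(Y)=\rho^{|Y|}$ when $x(Y)=0$. Both $q_{ij}$ and $\bar q_{ij}$ lie in $[0,1]$, and they differ by at most $\xi$. Hence replacing $\bar q$ by $q$ in Eq. (13) changes the value by at most $JB\xi\le\epsilon$.

*Property (i).* Adding $v\in V_j\setminus Y$ to $Y$ decreases $q_{ij}$ by:

- $(1-\rho)\,q_{ij}(Y)$, if $v\notin O_j$;
- $(1-\rho)\,\rho^{|Y|-x(Y)}$, if $v\in O_j$ and $|Y\cap O_j|<h_j$;
- $(1-\rho)\,\rho^{|Y|-x(Y)}/\gamma_i$, if $v\in O_j$ and $|Y\cap O_j|\ge h_j$.

Each decrease lies in $[0,1/K_j]$. Both $q_{ij}(Y)$ and $\rho^{|Y|-x(Y)}$ are non-increasing in $Y$. So the decrease at $Y$ is at least $\gamma_i$ times the decrease at any superset of $Y$ not containing $v$.

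The decrease of $\bar q_{ij}$ is the minimum of the decrease of $q_{ij}$ and $\max\{0,q_{ij}(Y)-\xi\}$, divided by $1-\xi$. It therefore has the same property, and it is at most $2/K_j$.

By Eq. (13), $g_i(v\mid X)$ is this decrease multiplied by a factor in $[0,B]$ that is non-increasing in $X$. Thus $0\le g_i(v\mid X)\le2B/K$, and $g_i(v\mid X)\ge\gamma_i\,g_i(v\mid X')$ whenever $X\subseteq X'$ and $v\notin X'$. Summing along a chain of sets gives submodularity ratio at least $\gamma_i$. Finally, $\bar q_{ij}(\emptyset)=1$ and $\bar q_{ij}(O_j)=0$, so $g_i(O_j)=a_{j,i}$.

*Property (ii).* Define $g_i^0$ by the same construction with $\rho_{ij}^{|Y|}$ in place of $q_{ij}(Y)$. These functions do not depend on the hidden sets.

Fix $X$ and $j$, and let $Y=X\cap V_j$. If $|Y|\ge K_j\ln(1/\xi)/\gamma_{\min}$, then by Eq. (14) the $j$-th factor is zero in both constructions, for all $i$. Otherwise, the factors agree unless $|Y\cap O_j|>h_j$. This has probability at most
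$$\binom{|Y|}{h_j+1}N^{-(h_j+1)}\le\Big(\frac{e|Y|}{(h_j+1)N}\Big)^{h_j+1}\le2^{-\xi K/2}.$$

Fix the random bits of the algorithm and run it on $\mathbf g^0$. Its queries and its output $X$ are then fixed sets. Except with probability $(2^{\zeta n}+1)J2^{-\xi K/2}$, the functions $\mathbf g$ and $\mathbf g^0$ agree on all of them. For small $\zeta$ and large $K$, this probability is at most $2^{-\zeta n}$.

When they agree, the run on $\mathbf g$ is identical and $\mathbf g(X)=\mathbf g^0(X)$. Put $\nu_j=|X\cap V_j|/K_j$. Then $|X|=K|\nu|$, $\mathbf c(X)=\mathbf c(\nu)$, and $\rho_{ij}^{|X\cap V_j|}=e^{-\gamma_i\nu_j}$. Comparing Eq. (13) with Eq. (4) gives $g_i^0(X)\le P_i(\nu)+\epsilon$.

*Property (iii).* For any $X$, put $p_j=\min\{1,|X\cap V_j|/K_j\}$. Each item decreases $q_{ij}$ by at most $1/K_j$, so $q_{ij}(X\cap V_j)\ge1-p_j$. Let $Z$ contain each index $j$ independently with probability $p_j$. Then
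$$g_i(X)\le\mathbb E\max\nolimits_{j\in Z}a_{j,i}+\epsilon,\tag{15}$$
where the empty maximum is 0. In $\mathcal I$, take the union of the sets indexed by $Z$. By monotonicity, its $i$-th value is at least $\max_{j\in Z}a_{j,i}$. Its expected cost is at most $\sum_jp_j\mathbf b_j\le\mathbf c(X)$, and its expected size is at most $\sum_jp_jk_j\le|X|/K$. □

Theorems 2 and 3 together give an exact threshold.

**Corollary 1.** Fix the ratios, a list of signatures, a positive integer $\kappa$, and a utility $U$ as in Theorem 2. Let
$$U^*=\max_{|\nu|\le\kappa}U(\mathbf P(\nu),-\mathbf c(\nu)).$$
Consider all instances with budget $k=\kappa K$ that satisfy property (i) of Theorem 3. For every $\epsilon>0$ and all large $K$, the SD-EDA achieves expected utility at least $U^*-\epsilon$ on all of them in polynomial time. No algorithm with $2^{o(n)}$ evaluations achieves $U^*+\epsilon$ on all of them.

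*Proof.* Apply Theorem 2 with $\Delta=2B/K$ and a sufficiently small accuracy parameter. Its additive error is $O(K^{-1/2})$, and $P_i(\nu)\le B$, which gives the first claim. For the second, apply Theorem 3 with $\epsilon/2$. The utility exceeds $U^*+\epsilon/2$ with probability at most $2^{-\zeta n}$, and it is bounded on feasible sets independently of $K$. □

Two special cases are worth recording.

*Optimality of Eq. (1).* Take the single signature $(1,b,1)$ with $b=\gamma e^{-\gamma}$, and let $k=K$. The function $1-e^{-\gamma\nu}-b\nu$ is maximized at $\nu=1$. So, with high probability, an efficient algorithm obtains at most $1-e^{-\gamma}-b+\epsilon$. By Eq. (15), an optimal solution $X^*$ has $|X^*|\ge(1-2\epsilon)K$, and hence $g(X^*)=1-O(\epsilon)$ and $c(X^*)=b-O(\epsilon)$. Thus neither coefficient in Eq. (1) can be improved while the other is kept. For the first coefficient, this was shown by Harshaw et al. (2019).

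*Optimality of Eq. (2).* Take $\gamma_1=\gamma_2=1$, no costs, $\kappa=1$, and two signatures of size 1 with values $(1,\alpha)$ and $(\alpha,1)$, where $0\le\alpha<1$. By concavity and symmetry, $P_1+P_2$ is maximized at $\nu=(1/2,1/2)$. By Eq. (15), both hidden sets are optimal up to $\epsilon$. So the coefficient in Eq. (2) cannot be increased in the general bound of Example 2.

### 4.2 Greedy Fails under Every Distortion

One may ask whether a better distortion schedule would suffice. A *distorted greedy rule* starts from $\emptyset$ and makes $k$ steps. In step $r$, it chooses factors $\theta_{r,i}\ge0$ as any deterministic function of $k$, $r$ and the objective vectors of its previous solutions. It then adds an item maximizing $\sum_i\theta_{r,i}\,g_i(v\mid X)-c(v)$.

**Theorem 4.** For every distorted greedy rule and every $k\ge2$, there is an instance of maximizing $g_1+g_2$, with two weighted coverage functions and no costs, such that:

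- for some tie-breaking, the rule obtains exactly $(1-(1-1/k)^k)\,\mathrm{OPT}$;
- some mixture of size $k$ has $P_1(\nu)+P_2(\nu)>0.667\,\mathrm{OPT}$.

The first ratio tends to $1-1/e<0.633$, while the SD-EDA attains the second up to a factor $1-\epsilon$.

*Proof.* Let $\alpha=1-1/e$, $\mathbf a_1=(1,\alpha)$ and $\mathbf a_2=(\alpha,1)$. Define vectors $\mathbf G_0=\mathbf 0,\mathbf G_1,\dots,\mathbf G_k$ recursively. Let $\boldsymbol\theta_r$ be the factors that the rule chooses after seeing $\mathbf G_0,\dots,\mathbf G_{r-1}$. Let $j_r\in\{1,2\}$ maximize $\langle\boldsymbol\theta_r,\mathbf a_j\rangle$, and set
$$\mathbf G_r=\mathbf G_{r-1}+(\mathbf a_{j_r}-\mathbf G_{r-1})/k.$$
By induction, $G_{r,i}\le1-(1-1/k)^r$, which is at most $\alpha$ for $r<k$. Hence the sequence is non-decreasing.

Let $g_i(X)$ be the area that $X$ covers in the $i$-th of two unit squares. There are $3k$ items.

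- For $j\in\{1,2\}$ and $1\le p\le k$, item $o_{j,p}$ covers $[0,a_{j,i})\times[\frac{p-1}k,\frac pk)$ in square $i$.
- For $1\le r\le k$, item $v_r$ covers $[G_{r-1,i},G_{r,i})\times[0,1)$ in square $i$.

Suppose that the rule has chosen $v_1,\dots,v_{r-1}$, so that its objective vector is $\mathbf G_{r-1}$. The gain vector of $o_{j,p}$ is $(\mathbf a_j-\mathbf G_{r-1})/k$. For $r'\ge r$, the gain vector of $v_{r'}$ is $(\mathbf a_{j_{r'}}-\mathbf G_{r'-1})/k\le(\mathbf a_{j_{r'}}-\mathbf G_{r-1})/k$. By the choice of $j_r$, item $v_r$ is a maximizer. The rule can therefore end at $\mathbf G_k$, whose coordinates sum to $(1-(1-1/k)^k)(1+\alpha)$.

Every item covers total area at most $(1+\alpha)/k$. So $\mathrm{OPT}=1+\alpha$, and both sets $O_j=\{o_{j,1},\dots,o_{j,k}\}$ are optimal. By Example 2, their equal mixture has
$$\frac{P_1+P_2}{\mathrm{OPT}}=1-\frac1e+\frac{(1-\alpha)(1-e^{-1/2})^2}{1+\alpha}>0.667.\qquad□$$

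### 4.3 Matroid Constraints

For submodular objectives, the same lemmas strengthen the matroid guarantee of Sviridenko et al. (2017) and Feldman (2021), which corresponds to mixtures supported on one independent set.

**Theorem 5.** Let $g_1,\dots,g_m$ be monotone and submodular, let $g=\sum_ig_i$, and let $c$ be non-negative and modular. Let $\mathcal P$ be the independence polytope of a matroid given by an oracle. For $\epsilon\in(0,1)$, an algorithm running in time polynomial in $n,m$ and $1/\epsilon$ returns an independent set $X$ such that
$$\mathbb E[g(X)-c(X)]\ge(1-\epsilon)\sum\nolimits_iP_i(\nu)-c(\nu)$$
for every mixture $\nu$ with $(y_v(\nu))_{v\in V}\in\mathcal P$, where all $\gamma_i=1$.

*Proof.* Delete the loops of the matroid, which such mixtures do not use. Then preprocess and choose $\delta$ and $L$ as in the proof of Theorem 1, and let $M=\infty$. Removing sets from $\nu$ keeps $\mathbf y(\nu)$ in $\mathcal P$. Define
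$$\mathcal Q=\Big\{(\mathbf y,\mathbf x):\ \mathbf y\in\mathcal P,\ \mathbf x\ge0,\ \sum\nolimits_\ell x_{v,i,\ell}=y_v\text{ for all }v,i\Big\}.$$
A linear function is maximized over $\mathcal Q$ by choosing the best level for each pair $(v,i)$ and running the matroid greedy algorithm.

A point $(\mathbf y,\mathbf x)\in\mathcal Q$ defines a random individual with one independent position per item. With probability $y_v$, position $v$ holds item $v$, whose $i$-th level is then $\ell$ with probability $x_{v,i,\ell}/y_v$. Otherwise it holds a dummy gene. For this individual, with item set $X$, define the linear function
$$u(\mathbf y',\mathbf x')=\sum_{v,i,\ell}x'_{v,i,\ell}\,\phi_{v,i}(v,\ell)-\sum_vy'_v\,c(v).$$
Since $\phi_{v,i}$ does not depend on position $v$, Lemma 1 gives
$$\mathbb E\,u(\mathbf y,\mathbf x)\le\mathbb E[g(X)-c(X)]-\sum\nolimits_i\mathbb ED_i.$$

By submodularity and monotonicity, $\psi(v,\ell)=g_i(v\mid A_{v,i,\ell})\ge g_i(v\mid X_{i,\ell})$. So Eq. (3) implies Eq. (6) with $G_\ell=g_i(X_{i,\ell})$. The marginals of the measure $\mu$ for the pruned mixture therefore give a fixed point $(\mathbf y^*,\mathbf x^*)$ of $\mathcal Q$ with
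$$u(\mathbf y^*,\mathbf x^*)\ge H(\nu)-\sum\nolimits_iD_i.$$

In round $t$, sample one individual from the current point $(\mathbf y^t,\mathbf x^t)$, call its item set $X^t$, and pass its function $u$ to the online conditional gradient method (Hazan, 2016, Chapter 7). This deterministic method uses one linear optimization per round. On any sequence of linear functions with gradient norms at most $G$, its regret is $O(G\operatorname{diam}(\mathcal Q)\,T^{3/4})$. All coefficients of $u$ have absolute value at most $2C=2n\sigma/\delta$. Hence a polynomial $T$ makes the average regret at most $\delta\sigma$, and
$$\frac1T\sum\nolimits_t\mathbb E[g(X^t)-c(X^t)]\ge H(\nu)-\delta\sigma.$$

The set $X^t$ contains each $v$ independently with probability $y_v^t$. Swap rounding (Chekuri et al., 2010) turns $\mathbf y^t\in\mathcal P$ into an independent set with the same marginals and with at least the same expected value of $g$. Return the best of the rounded sets and the singletons. The last two lines of the proof of Theorem 1 complete the argument. □

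## 5 Conclusion

We determined what the Pareto front of an instance guarantees for monotone approximately submodular objectives with modular costs and a size constraint. In the value oracle model, and in the limit of small items, the answer is the Poisson front. One EA reaches it without knowing the submodularity ratios, by evolving a separate distortion for each objective. For a sum of objectives minus a cost, its guarantee needs no assumption on item sizes.

The optimality concerns guarantees expressed through signatures, so more may be possible on instances with further structure. The polynomial in Theorem 1 is much larger than the running time of the GSEMO, and we have not tested the SD-EDA empirically. It would be interesting to know whether a domination-based EA with bit-wise mutation can reach the Poisson front, and what replaces this front for non-monotone objectives $g_i$.
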